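# A Sharp Glide-Slope Threshold for the Stability of Minimum-Landing-Error Powered-Descent Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prioritized guidance algorithm of Blackmore, Açıkmeşe, and Scharf first minimizes the landing error and then minimizes fuel at that error. Its guarantee assumes that the first step is solved exactly. This paper determines when the guarantee survives a tolerance on that step, for the continuous-time, variable-mass model with thrust-magnitude and glide-slope constraints. The lander is assumed to have an initial thrust-to-weight ratio of at least 1.8 and a wet-to-dry mass ratio of at most 1.8. It is proven that the fuel converges as the tolerance vanishes, uniformly on compact sets of feasible initial states above the surface, if and only if the cosine of the glide-slope angle is at least the reciprocal of the thrust-to-weight ratio. For every steeper glide slope, no uniform error bound tending to zero exists, and the exact optimal fuel is discontinuous in the initial state. For the Mars lander of the original paper the threshold is about 57.8°. At 60°, for every positive tolerance, there is an initial state from which the exact algorithm burns more than 108 kg and the algorithm with that tolerance burns less than 67 kg.

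## Nomenclature

| Symbol | Meaning |
|---|---|
| $a(t)$ | largest thrust acceleration available at time $t$ |
| $c,\ s$ | $\cos\gamma,\ \sin\gamma$ |
| $D(x)$ | minimum landing error from state $x$ |
| $F_\varepsilon(x)$ | minimum fuel with landing error at most $D(x)+\varepsilon$ |
| $F_{\max}$ | available fuel, $m_{\rm wet}-m_{\rm dry}$ |
| $g$ | magnitude of gravity |
| $H,\ H_1$ | burnout times at maximum and minimum thrust |
| $K,\ K^*$ | glide-slope cone and its dual |
| $u$ | thrust divided by mass |
| $z,\ \ell,\ \theta$ | altitude, distance from the cone axis, azimuth |
| $\alpha$ | mass flow per unit thrust |
| $\gamma$ | glide-slope angle |
| $\rho_1,\ \rho_2$ | lower and upper thrust bounds |

## I. Introduction

A lander that cannot reach its target should land as near to it as possible without wasting fuel. Blackmore, Açıkmeşe, and Scharf [1], building on the convexification of [2], achieve this with two successive optimizations. The first computes the least landing error, and the second computes the least fuel that attains it. They favor this strict priority over a weighted cost, and they motivate onboard use by the iteration bounds of interior-point methods.

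Such bounds apply once a tolerance has been fixed. The optimality theorem of [1], however, passes the exact value of the first problem to the second. One would like to strengthen it to say that a sufficiently accurate first step gives nearly the same fuel, with an accuracy that can be chosen before the initial state is known. We show exactly how far this strengthening is possible. For landers with $\rho_2\ge1.8\,m_{\rm wet}g$ and $m_{\rm wet}\le1.8\,m_{\rm dry}$, it holds on compact sets of feasible initial states above the surface if and only if

$$\rho_2\cos\gamma\ \ge\ m_{\rm wet}\,g. \tag{1}$$

In words, full thrust normal to the glide-slope cone must support the lander's initial weight. When (1) fails, the discrepancy in fuel does not shrink with the tolerance. Just beyond the threshold, the two fuel values can differ by an arbitrarily large factor.

Later work on the convexification has mainly asked whether the thrust relaxation is exact, with pointing constraints [3], active state constraints [4], or discrete time [5]. The closest structural work is that of Leparoux, Hérissé, and Jean [6]. They derive the thrust structure under a glide-slope constraint, and they bound the number of contacts for constant mass over flat ground. Like them, we use a measure-valued multiplier and the second derivative of the constraint. Local sensitivity of a finite-dimensional guidance problem about a reference descent is studied in [7].

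General theory does not settle the question. Continuity of state-constrained value functions is usually derived from Soner's inward-pointing condition [8], which fails here because thrust does not enter the first derivative of position. The higher-order condition of [9] concerns driftless systems. It is classical that a convex function can jump at the boundary of a nonpolyhedral domain [10]. Abernethy, Schapire, and Syed [11] study lexicographic optimization under tolerances and exhibit unstable compact convex sets. To our knowledge, neither direction of the threshold (1) has been proven before.

The instability arises when the lander circles along the cone as fast as its thrust permits. If it also sinks slightly too fast, it needs all of its thrust to stay inside. When (1) fails, this thrust cannot arrest the sinking, and the lander is committed to a long burn. An arbitrarily small displacement of the landing site can release it. The borderline states resemble the dynamic singularities of time-optimal path following [12].

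Section II reviews the algorithm and Sec. III defines stability. Section IV proves the threshold, Sec. V gives an explicit Mars example, and Sec. VI concludes. Three technical lemmas are proven in the Appendix.

## II. Review of Prioritized Powered-Descent Guidance

Let $e_1$ point upward, let $r_h$ be the horizontal part of $r$, and fix $0<\gamma<\pi/2$. Define

$$K=\{r:\ e_1\cdot r\ge\|r_h\|\tan\gamma\}.$$

The dual cone $K^*$ consists of the vectors within angle $\gamma$ of $e_1$. Throughout, $0<\rho_1\le\rho_2$, $\alpha>0$, and $0<m_{\rm dry}<m_{\rm wet}$.

A *landing* from the state $x=(r(0),\dot r(0))$ consists of a flight time $t_f$ and measurable controls $T_c,\Gamma$ satisfying

$$\ddot r=T_c/m-ge_1,\qquad \dot m=-\alpha\Gamma,\qquad \|T_c\|\le\Gamma,\qquad \rho_1\le\Gamma\le\rho_2,$$

$$m(0)=m_{\rm wet},\quad m(t_f)\ge m_{\rm dry},\quad e_1\cdot r(t_f)=0,\quad \dot r(t_f)=0,\quad r(t)-r(t_f)\in K.$$

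These are the constraints of Problem 4 in [1]. The *site* of the landing is $r(t_f)$, its *error* is the distance from the site to a fixed target on the surface, and its *fuel* is $m_{\rm wet}-m(t_f)$. For a horizontal vector $q$ we write $x-q$ for the state $(r(0)-q,\dot r(0))$.

**Algorithm 1** (prioritized guidance of [1], with tolerance $\varepsilon\ge0$)

1. Find the least error $D(x)$ among all landings from $x$.
2. Find the least fuel $F_\varepsilon(x)$ among landings with error at most $D(x)+\varepsilon$.

The algorithm of [1] is the case $\varepsilon=0$. Flight times and controls are bounded, and the constraints are preserved when the controls converge weakly. Hence both minima are attained whenever a landing exists.

The physical problem also requires $\|T_c\|=\Gamma$. The following elementary lemma shows that all our results apply to it as well.

*Lemma 1.* Every landing can be replaced by one with the same initial state, flight time, site, and fuel for which $\|T_c\|=\Gamma$ almost everywhere.

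*Proof:* See the Appendix. □

## III. Stability Problem Statement

By compactness, $F_\varepsilon(x)\to F_0(x)$ as $\varepsilon\to0$ for each fixed $x$. An a priori guarantee needs this convergence to be uniform.

*Definition 1.* Algorithm 1 is *stable* if

$$\lim_{\varepsilon\to0}\ \sup_{x\in\mathcal X}\,[F_0(x)-F_\varepsilon(x)]=0$$

for every compact set $\mathcal X$ of states that have positive altitude and admit a landing.

We assume from now on that

$$\rho_2\ge1.8\,m_{\rm wet}g,\qquad m_{\rm wet}\le1.8\,m_{\rm dry}. \tag{2}$$

The corresponding ratios for the lander of [1] are about 1.88 and 1.27. The second inequality is used only to prove stability.

## IV. Threshold for Stability

### A. Paths and Critical States

Define

$$a(t)=\frac{\rho_2}{\max\{m_{\rm wet}-\alpha\rho_2t,\ m_{\rm dry}\}},\qquad H=\frac{F_{\max}}{\alpha\rho_2},\qquad H_1=\frac{F_{\max}}{\alpha\rho_1}.$$

For $t<H$ we have $\dot a=\alpha a^2$ and $\ddot a=2\alpha^2a^3$. Write $a_0=a(0)$ and $\beta=g/a$, so that $\beta\le5/9$.

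A *motion* is a curve $r$ with Lipschitz velocity whose control $u=\ddot r+ge_1$ satisfies $\|u\|\le a$ almost everywhere. A *path* is a motion that stays in $K$. It has *slack* where $\|u\|<a$. We use three facts repeatedly.

- Convex combinations of paths are paths. On a bounded interval, paths with convergent initial states have a subsequence that converges in $C^1$ to a path.
- A landing, translated so that its site is the origin and continued at rest, is a path. If $\|u\|=a$ on $[0,t]$ with $t\le H$, then $t\le t_f$ and $\Gamma=\rho_2$ on $[0,t]$.
- A path that comes to rest at the origin at a time $t_f\le H$ is a landing with $\Gamma=\rho_2$ and fuel $\alpha\rho_2t_f$.

Away from the axis, use cylindrical coordinates $(z,\ell,\theta)$, with $\theta=0$ along $e_2$. Set

$$L=\ell^2\dot\theta,\qquad h=z\cot\gamma-\ell,\qquad n=n(\theta)=ce_1-se_\ell.$$

Thus $K=\{h\ge0\}$, and $n$ is the inward unit normal. Also set

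$$Y=\frac{a-gc}{s},\qquad b=as,\qquad W=Y-\frac{L^2}{\ell^3},\qquad Z=\dot Y+\frac{3L^2\dot\ell}{\ell^4}.$$

Note that $b-Y=(g-ac)\cot\gamma$. The equations $\ddot\ell=u_\ell+L^2/\ell^3$ and $\dot L=\ell u_\theta$ give

$$\ddot h=W-\frac{a-n\cdot u}{s}\le W,\qquad \dot W=Z-\frac{2Lu_\theta}{\ell^2}. \tag{3}$$

Moreover, $\|u-an\|^2\le2a(a-n\cdot u)$, with equality when $\|u\|=a$.

A state at a time $t<H$ is *critical* if $\ell>0$ and $h=\dot h=W=Z=0$. At such a state $\dot\ell/\ell=-\dot Y/(3Y)$, and the control $u=an$ gives $\ddot\ell/\ell=(ac-g)/z$. Under that control, $\dot Z$ therefore equals

$$\Lambda=\ddot Y-\frac{4\dot Y^2}{3Y}+\frac{3Y(ac-g)}{z}. \tag{4}$$

The sign of $\Lambda$ decides stability.

### B. Instability Above the Threshold

In this subsection $a_0c<g$. For an altitude $z_0>0$, put $Y_0=Y(0)$ and

$$R_0=z_0\cot\gamma,\qquad V_0=\sqrt{R_0Y_0},\qquad \tau_0=R_0/V_0,\qquad w_c=-\dot Y(0)/(3Y_0).$$

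The state

$$x_c=(r_c,\ w_cr_c+V_0e_3),\qquad r_c=z_0e_1+R_0e_2,$$

is critical at time zero. Let $M=\max\{1,\cot^2\gamma\}$. Call a triple $(z_0,t_{\rm lo},t_{\rm hi})$ with $t_{\rm lo}<t_{\rm hi}$ *admissible* if the following conditions hold.

**C1.** $t_{\rm hi}\rho_2/\rho_1<H$, $\ a(t_{\rm hi})c<g$, and $2\|r_c\|\le(a_0-g)H^2$.

**C2.** Along every motion from $x_c$, for $t\le t_{\rm hi}$,

$$2\alpha^2az<3(1-\beta c)(\beta-c),\qquad M\big(4\alpha\|\dot r\|+2\alpha^2a\|r\|\big)<3(1-\beta c).$$

**C3.** No path from $x_c$ comes to rest at the origin by time $t_{\rm hi}$ while keeping $e_1\cdot u\ge ac$.

**C4.** Some path from $x_c$ comes to rest at the origin before $t_{\rm lo}$, and it has continuous control and slack on some interval $(0,t_1)$.

By compactness, C2 and C3 also hold for all initial states near $x_c$. We first construct the path required by C4.

*Lemma 2.* Let $t_1=\pi\tau_0/2$ and $t_2=t_1+2\tau_0$. Let $R$ solve $\ddot R=Y-b$ with $R(0)=R_0$ and $\dot R(0)=w_cR_0$. Define

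$$f=\frac12\Big(\frac{3\dot R}{R}+\frac{\dot Y}{Y}\Big),\qquad P=\frac{\pi\tau_0^2}{2}\sup_{0<t\le t_1}\frac{|f(t)|}{t},\qquad \kappa=\min_{[0,t_1]}\Big(\frac bY-1\Big).$$

Assume that $t_2<H$, that $R>0$ and $0<b-Y\le Y_0$ on $[0,t_2]$, and that

$$\dot R(t_1)^2\le2Y_0R(t_1),\qquad P^2<\frac{2\kappa}{1+2\kappa}.$$

Then there is a path from $x_c$ on $[0,t_2]$ with altitude $R\tan\gamma$ that ends with zero horizontal position and velocity. It has continuous control and slack on $(0,t_1)$.

*Proof:* The prescribed altitude requires $e_1\cdot u=ac$, which leaves a horizontal acceleration of at most $b$. The function $R$ is concave and decreasing.

On $[0,t_1]$, write $C=\cos(t/\tau_0)$ and $S=\sin(t/\tau_0)$. Take $\ell=R$ and $L=\sqrt{R^3Y}\,C$. Then

$$u_\ell=-(b-YS^2),\qquad u_\theta=\sqrt{RY}\,(fC-S/\tau_0).$$

Since $R/\tau_0^2\le Y$ and $t/\tau_0\le\pi S/2$,

$$u_\theta^2\le Y^2S^2(1+PC)^2,\qquad b^2-u_\ell^2\ge Y^2S^2(1+2\kappa+C^2).$$

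The assumption on $P$ makes the quadratic $(1-P^2)C^2-2PC+2\kappa$ positive. This proves slack for $0<t\le t_1$.

At time $t_1$ we have $L=0$. Move radially to the axis with $\ddot\ell=-Y_0$ followed by $\ddot\ell=Y_0$, and then remain there. This is allowed because $Y_0<b$. With $v=|\dot R(t_1)|$, the maneuver is possible because $v^2\le2Y_0R(t_1)$. Its duration is

$$\Big(2\sqrt{Y_0R(t_1)+v^2/2}-v\Big)\big/Y_0\le2\tau_0.$$

During the first part, $\ddot\ell\le\ddot R$, so $\ell\le R$. On the remaining interval, $\ell-R$ is convex and is nonpositive at both ends. The motion therefore stays in $K$. □

*Lemma 3.* An admissible triple exists. For a fixed lander, the triple can be chosen so that $t_{\rm hi}/t_{\rm lo}\to\infty$ as $a_0c\uparrow g$.

*Proof:* Measure length in units of $R_0$ and time in units of $\tau_0$, and let $z_0\to0$. On bounded time intervals, $a$ converges in $C^2$ to a constant. Also $w_c\to0$ and $H\to\infty$. Thus C1 and C2 hold for any fixed $t_{\rm hi}$ when $z_0$ is small. Since $f(0)=0$, the quantities in Lemma 2 converge to their constant-mass values.

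In the limit, $R=1-\kappa t^2/2$, where

$$0<\kappa=\frac{c(\beta-c)}{1-\beta c}\le\frac{\beta^2}{4(1-\beta^2)}<\frac18.$$

Hence $R>0.2$ on $[0,t_2]$, $R>0.84$ on $[0,t_1]$, $|\dot R(t_1)|<0.2$, and $P<2.9\kappa$. All hypotheses of Lemma 2 hold strictly, so they also hold for small $z_0$.

Still in the limit, consider the fastest rest-to-rest descent from the initial altitude subject to $a_0c-g\le\ddot z\le a_0-g$. It uses the lower bound until a time $t_s$ and the upper bound until its arrival time $T_1$. Direct integration gives

$$t_s^2=\frac{2(1-\beta)(1-\beta c)}{c(1-c)(\beta-c)}.$$

This expression decreases with $\beta$. Setting $\beta=5/9$ gives

$$t_s^2\ge\frac{(8/9)(1+4c/9)}{c(5/9-c)}>12.8>(2+\pi/2)^2=t_2^2.$$

The second inequality holds because the corresponding quadratic in $c$ has negative discriminant.

The path of Lemma 2 has the same altitude as this descent until $t_2<t_s$. Continue it vertically with accelerations $-(a_0+g)$ and then $a_0-g$. The larger downward acceleration makes it arrive at a time $T_2<T_1$.

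Choose $T_2<t_{\rm lo}<t_{\rm hi}<T_1$. For small $z_0$, C4 follows by continuity and C3 by compactness. As $c\uparrow\beta$, we have $T_1\ge t_s\to\infty$, whereas $T_2$ stays bounded. □

Fix an admissible triple. The next lemma shows that moving the site toward the lander makes the quick landing robust.

*Lemma 4.* Let $q$ be a horizontal unit vector with $q\cdot e_2>0$. For every small $\zeta>0$, all states sufficiently near $x_c-\zeta q$ have a path that comes to rest at the origin before $t_{\rm lo}$.

*Proof:* Let $r$ be the path in C4, and reduce $t_1$ so that $q\cdot r>0$ on $[0,t_1]$. Fix a compact interval $I\subset(0,t_1)$. Choose a smooth $\phi\ge0$, compactly supported in $(0,t_1)$ and positive on $I$, so small that $r+\phi e_1$ still has slack on $(0,t_1)$. Let $\chi$ be a smooth cutoff equal to one before $I$ and zero after it. Consider

$$r+\phi e_1+\chi(t)(\delta r+t\,\delta v).$$

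Outside $I$, its control does not depend on $(\delta r,\delta v)$. For $(\delta r,\delta v)=(-\zeta q,0)$ with $\zeta$ small, it has slack on $I$ and lies in $\operatorname{int}K$ from time zero to the end of $I$. Both properties persist for nearby $(\delta r,\delta v)$. □

Let $\mathcal C$ be the compact convex set of initial states of paths that are at rest at the origin at time $H$.

*Lemma 5.* There are states $x_j\in\partial\mathcal C$ with $x_j\to x_c$ such that every landing from $x_j$ at the origin uses at least $\alpha\rho_2t_{\rm hi}$ of fuel.

*Proof:* We select boundary states, attach a multiplier to any cheaper landing, and rule out each possible form of that multiplier.

*Selection of the states.* Write

$$x(\xi,w,V)=(r_c-\xi e_2,\ wr_c+Ve_3).$$

By C4 and Lemma 4, $\mathcal C$ contains $x(0,w_c,V_0)$ and $x(\xi_0,w_c,V_0)$ for some $\xi_0>0$. By C1, the curve $(1-t/H)^2r_c$ is a path, so $\mathcal C$ also contains $x(0,w_1,0)$ with $w_1=-2/H$. Here $w_1<w_c$, because $|w_c|<\alpha a_0<1/H$.

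Fix a small $\lambda>0$ and put $w=w_c+\lambda(w_1-w_c)$. By convexity, $x(\xi,w,(1-\lambda)V_0)\in\mathcal C$ for small $\xi>0$. Let $V(\xi)$ be the largest $V$ with $x(\xi,w,V)\in\mathcal C$. Then $x=x(\xi,w,V(\xi))$ lies on $\partial\mathcal C$.

Any limit of these states as $\xi\to0$ belongs to $\mathcal C$ and has $h=\dot h=0$. By (3) it has $W\ge0$. Thus all limit points of $V(\xi)$ lie in $[(1-\lambda)V_0,V_0]$. It suffices to prove the fuel bound for each small $\lambda$ and all sufficiently small $\xi$.

*The multiplier.* Suppose that a landing $r$ from $x$ at the origin uses less than $\alpha\rho_2t_{\rm hi}$. By C1, its flight time satisfies $t_f<H$.

No path from $x$ can remain in $\operatorname{int}K$ throughout $[0,H]$. Otherwise every state near $x$ would have a path $r'$ on $[0,H]$. For small $\vartheta>0$, the path $(1-\vartheta)r+\vartheta r'$ is uniformly $O(\vartheta)$ on $[t_f,H]$, together with its first two derivatives. Since $a>g$, multiplying it by a fixed cutoff on that interval gives a path ending at rest at the origin. This would place $x$ in the interior of $\mathcal C$.

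We may therefore separate, in $C([0,H];\mathbb R^3)$, the convex set of motions from $x$ and the open convex cone of curves in $\operatorname{int}K$. The Hahn–Banach and Riesz theorems give a nonzero measure $\mu\ge0$ and unit vectors $\nu(t)\in K^*$ such that

$$\int\nu\cdot\tilde r\,d\mu\le0$$

for every motion $\tilde r$ from $x$. The path $r$ attains equality. Consequently, $\mu$ is supported on contact times, and $\nu=n(\theta)$ for $\mu$-almost every contact away from the origin. The control of $r$ maximizes $\int p\cdot u\,dt$, where

$$p(t)=\int_{(t,H]}(t'-t)\,\nu(t')\,d\mu(t').$$

Let $t_*=\max\operatorname{supp}\mu$. Since $r(0)\in\operatorname{int}K$, zero is not in the support. For $t<t_*$ we have $p\in K^*\setminus\{0\}$, and so

$$u=ap/\|p\|,\qquad e_1\cdot u\ge ac.$$

The landing uses full thrust until $t_*$, so $t_*<t_{\rm hi}$. A path passing through the origin has zero velocity there, so C3 gives $r(t_*)\ne0$. Hence $h=\dot h=0$ at $t_*$. Three cases remain.

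*Case 1: $t_*$ is an accumulation point of the support.* Put $\sigma=t_*-t$ and $L_*=L(t_*)$. As $\sigma\downarrow0$, the formula for $p$ gives $u=an+O(\sigma)$. Hence $L=L_*+O(\sigma^2)$, and (3) gives

$$\ddot h=W_*+O(\sigma^2),\qquad W_*=Y-L_*^2/\ell^3.$$

The function $W_*$ is $C^2$ up to $t_*$ from the left. Zeros of $h$ accumulate at $t_*$, so $\ddot h$ cannot have a fixed sign just before $t_*$. It follows that $W_*=\dot W_*=0$ at $t_*$. The state there is critical, and $\ddot W_*(t_*)=\Lambda$.

In particular $L_*\ne0$, and by symmetry we may take $L_*>0$. Then $\theta$ increases near $t_*$, and

$$p\cdot e_\theta=-s\int_{(t,t_*]}(t'-t)\sin\big(\theta(t')-\theta(t)\big)\,d\mu(t')\le0.$$

Thus $L\ge L_*$ just before $t_*$, which yields

$$\ddot h\le W\le W_*=\tfrac12\Lambda\sigma^2+o(\sigma^2).$$

By (4) and C2,

$$s\Lambda\le2\alpha^2a^3-3a^2(1-\beta c)(\beta-c)/z<0.$$

Hence $h<0$ just before $t_*$, a contradiction.

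*Case 2: $t_*$ is isolated in the support, but is not its only point.* Let $t_-$ be the preceding point. On $(t_-,t_*)$ we have $u=an_*$ with the fixed normal $n_*=n(\theta(t_*))$. Define

$$\langle y,y'\rangle=\cot^2\gamma\,(e_1\cdot y)(e_1\cdot y')-y_h\cdot y'_h,\qquad G=\langle r,r\rangle.$$

Along a path, $G\ge0$. On an arc with a fixed normal,

$$\langle\ddot r,\ddot r\rangle=(b-Y)^2-b^2\le-Yb=-a^2(1-\beta c).$$

Since $|\langle y,n_*\rangle|\le M\|y\|$, condition C2 gives

$$G^{(4)}=6\langle\ddot r,\ddot r\rangle+8\dot a\langle\dot r,n_*\rangle+2\ddot a\langle r,n_*\rangle<0. \tag{5}$$

Both $G$ and $\dot G$ vanish at $t_-$ and at $t_*$. By the Hermite interpolation remainder, for $t$ between them there is a $t'$ with

$$G(t)=G^{(4)}(t')(t-t_-)^2(t-t_*)^2/24<0.$$

This is again a contradiction.

*Case 3: the support is $\{t_*\}$.* Suppose this occurs along a sequence $\xi\to0$. Pass to a subsequence along which $t_*$, $n_*$, and $V(\xi)$ converge. Extend each arc $u=an_*$ as a motion on $[0,t_{\rm hi}]$. The functions $G$ then converge in $C^4$ to a function $\bar G$ that satisfies (5).

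If $\lim t_*>0$, then $\bar G$ is nonnegative between two double zeros, which Case 2 has excluded. Thus $t_*\to0$ and $n_*\to n(0)$. Now

$$G(0)=2R_0\xi-\xi^2,\qquad \dot G(0)=2wR_0\xi,\qquad G(t_*)=\dot G(t_*)=0.$$

For small $\xi$, the mean slope $-G(0)/t_*$ is below both endpoint slopes. So $\ddot G$ is negative at some time and positive at a later time. It follows that $G^{(3)}>0$ somewhere in $(0,t_*)$, and hence $\bar G^{(3)}(0)\ge0$.

On the other hand, the identity $\langle r_c,y\rangle=(R_0/s)\,n(0)\cdot y$ gives

$$\bar G^{(3)}(0)=6wR_0Y_0+2R_0\dot Y(0)=6R_0Y_0(w-w_c)<0.$$

This contradiction completes the proof. □

*Theorem 1.* Assume (2) and $\rho_2\cos\gamma<m_{\rm wet}g$. Let $(z_0,t_{\rm lo},t_{\rm hi})$ be an admissible triple, and place the target at $-de_2$ for any $d>0$. There are feasible initial states $x_j\to x_c$ such that

$$F_0(x_j)\ge\alpha\rho_2t_{\rm hi},\qquad F_0(x_c)\le\alpha\rho_2t_{\rm lo}.$$

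For every $\varepsilon>0$, all sufficiently large $j$ satisfy

$$F_\varepsilon(x_j)\le\alpha\rho_2t_{\rm lo}.$$

*Proof:* Take $x_j$ from Lemma 5, and let $Q_j$ be the convex set of horizontal vectors $q$ with $x_j-q\in\mathcal C$. For small $\zeta>0$ and large $j$, Lemma 4 gives $x_j-\zeta e_2\in\operatorname{int}\mathcal C$. Since $x_j\in\partial\mathcal C$, the ray from that point through $x_j$ leaves $\mathcal C$ at $x_j$. Hence $0\in\partial Q_j$.

Choose a horizontal unit vector $\omega_j$ with $\omega_j\cdot q\le0$ on $Q_j$. By Lemma 4, every limit point $\omega$ of these vectors satisfies $\omega\cdot q\le0$ whenever $q\cdot e_2>0$. Thus $\omega_j\to-e_2$. Rotate each $x_j$ about the vertical axis so that $\omega_j=-e_2$. We still have $x_j\to x_c$, and the conclusion of Lemma 5 is unchanged.

The origin is a feasible site, so $D(x_j)\le d$. By C1, a landing that uses less than $\alpha\rho_2t_{\rm hi}$ ends before $H$, so its site $q$ lies in $Q_j$. By Lemma 5, $q\ne0$. Its squared error is therefore

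$$d^2+2d\,e_2\cdot q+\|q\|^2>d^2.$$

This proves the bound on $F_0(x_j)$.

The glide-slope constraint at time zero gives $D(x)\ge\|r_h(0)+de_2\|-z(0)\cot\gamma$. The right side equals $d$ at $x_c$. Hence $D(x_c)=d$ and $D(x_j)\to d$, and C4 gives the bound on $F_0(x_c)$.

Finally, choose a small $\zeta<\varepsilon/2$. For large $j$, Lemma 4 gives a landing from $x_j$ at $\zeta e_2$ before $t_{\rm lo}$. Its error is $d+\zeta\le D(x_j)+\varepsilon$. □

### C. Stability at and Below the Threshold

In this subsection $a_0c\ge g$. Let $\mathcal V$ be the closed convex set of initial states of paths on $[0,H_1+1]$. We need two technical lemmas. The first turns a path close to a landing into a landing.

*Lemma 6.* Let a landing at the origin have control $u_B$, flight time $t_f$, and fuel $F$. Suppose it has $\Gamma=\rho_2$ on $[0,t_0]$, and let $\delta\ge0$ satisfy $t_0+\delta\le t_f$. Let $r$ be a path such that

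$$\|u\|\le(1-\vartheta)\|u_B\|+\vartheta a\quad\text{on }[t_0+\delta,t_f],$$

$$\|r\|+\|\dot r\|+\|\ddot r\|\le C_0\vartheta\quad\text{on }[t_f,t_f+1].$$

Suppose $\vartheta$ is small enough in terms of $C_0$ and the lander. Then the initial state of $r$ has a landing at the origin with fuel at most

$$F+\alpha\rho_2\delta+C_1\vartheta^{1/4},$$

provided this number is at most $F_{\max}$. The constant $C_1$ depends only on the lander.

*Proof:* See the Appendix. □

The second lemma shows that nearby viable states can imitate a given path for a short time.

*Lemma 7.* Let $y$ be a state with nonzero position at a time $t_0<H$. If $y$ is critical, assume $\Lambda>0$. Let $y_j\to y$ be initial states of paths on a fixed interval beginning at $t_0$, and let $E$ be a path from $y$. For every small $\delta>0$, after passing to a subsequence, there are paths from $y_j$ whose states at $t_0+\delta$ converge to that of $E$.

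*Proof:* See the Appendix. □

*Lemma 8.* Suppose that $x$ has positive altitude and has a landing $B$ at the origin with fuel $F<F_{\max}$. Let $x_j\to x$ with $x_j\in\mathcal V$. For every $\eta>0$, infinitely many $x_j$ have a landing at the origin with fuel at most $F+\eta$.

*Proof:* Consider paths from $x$ on $[0,H_1+1]$. Let $t_0$ be the infimum of the times $t$ for which one of them has slack on a subset of $[0,t]$ of positive measure. The midpoint of two different controls has slack, so all these paths coincide on $[0,t_0]$. The landing $B$ uses full thrust there. Thus $t_0\le t_f$ and $t_0<H$.

Let $y$ be their common state at $t_0$, and choose paths $A_j$ from $x_j$. Along a subsequence these converge to a path from $x$, so their states $y_j$ at $t_0$ converge to $y$.

*Case 1: the position of $y$ is nonzero.* We first verify that $\Lambda>0$ if $y$ is critical. Put $V=|L|/\ell$. The landing $B$ cancels the horizontal velocity, so

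$$\alpha V\le\ln(m_{\rm wet}/m_{\rm dry})<0.6.$$

Using $V^2=\ell Y$ in (4) gives

$$\frac{s\Lambda}{a^3}=\frac{2\alpha^2(1-3\beta c)}{3(1-\beta c)}+\frac{3c(1-\beta c)^2(c-\beta)}{V^2s^2}.$$

Since $\beta\le c$, this is positive when $3\beta c<1$. Otherwise $c\ge3/5$, and

$$2(3\beta c-1)s^2(\alpha V)^2\le0.768\,(c-\tfrac35)<9(\tfrac49)^3(c-\tfrac59)\le9c(1-\beta c)^3(c-\beta).$$

The last step uses the fact that $c(1-5c/9)^3$ decreases on $[3/5,1]$. Hence $\Lambda>0$ in this case too.

For each integer $i\ge1$, take a path from $x$ with slack on a set of positive measure before $t_0+1/i$. Add $(a-\|u\|)e_1$ to its control. The new path lies in $\operatorname{int}K$ from time $t_0+1/i$ onward. Averaging these paths with weights $2^{-i}$ gives a path $E$ that lies in $\operatorname{int}K$ at all times after $t_0$.

The same is true of $B_\vartheta=(1-\vartheta)B+\vartheta E$ for $0<\vartheta<1$. Apply Lemma 7 to $B_\vartheta$. From $x_j$, follow $A_j$ until $t_0$, follow the path supplied by Lemma 7 until $t_0+\delta$, and then use the control of $B_\vartheta$. After $t_0+\delta$ these motions converge to $B_\vartheta$, so they are paths for large $j$. Lemma 6 applies with $C_0$ independent of $\vartheta$ and $\delta$. Choosing both small proves the claim.

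*Case 2: the position of $y$ is the origin.* Here $t_0>0$, the velocity of $y$ is zero, and $a(t_0)c>g$. Since $F\ge\alpha\rho_2t_0$, it is enough to land from $y_j$ with little additional fuel.

After $t_0$, replace the control $u$ of $A_j$ by its projection onto $K^*$. Then add the nonnegative multiple of $e_1$ that makes its norm equal to $a$. By Moreau's decomposition, the projection onto $K^*$ differs from $u$ by a vector in $K$. The total change in the control therefore lies in $K$, and the modified motion is a path.

A subsequential limit $A$ satisfies $e_1\cdot u\ge ac$ and $\|u_h\|\le b$. Shift time so that $t_0=0$, and put $R=z\cot\gamma$. Then $\ddot R\ge Y-b>0$.

We claim that there are arbitrarily small $\tau>0$ at which either the horizontal position and velocity of $A$ both vanish, or

$$\ell>0,\qquad 0\le\dot\ell\le\dot R,\qquad W\ge0. \tag{6}$$

The first alternative holds if $\ell$ vanishes near time zero. If $\ell$ has positive local maxima arbitrarily near zero, then at each of them $\dot\ell=0$ and $L^2/\ell^3\le b<Y$, which gives (6). Otherwise $\ell$ is positive and nondecreasing for small positive times. If (6) then failed throughout an initial interval, (3) would give $\ddot h<0$ wherever $\dot h\ge0$. This is incompatible with $h\ge0$ and $h(0)=\dot h(0)=0$.

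From a state satisfying (6), freeze $a$ at $a(\tau)$ and use $u=an$. The horizontal motion is now governed by a central force of constant magnitude $b$. It conserves $L$ and the energy

$$\mathcal E=\|\dot r_h\|^2/2+b\ell=O(\tau^2).$$

Until $\ell$ first reaches its maximum, it is nondecreasing and satisfies $\ddot\ell\le Y-b=\ddot R$. Thus $\ell\le R$ up to that time. The inequality persists afterward because $R$ increases.

After a time $O(\tau)$ we have $R>\mathcal E/b$. Brake the horizontal velocity to zero with acceleration $b$, which keeps $\ell\le\mathcal E/b$. Set $u=0$ until the upward velocity vanishes, and then descend along the straight segment to the origin. Each phase lasts $O(\tau)$. If the first alternative holds instead of (6), only the last two phases are needed.

This landing has slack before it reaches the origin. Case 1 therefore applies to the problem restarted at $\tau$, whose smaller wet mass still satisfies (1) and (2). In the original time, the total fuel is at most $\alpha\rho_2t_0+O(\tau)+\eta/2$. Taking $\tau$ small completes the proof. □

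### D. Main Result

*Theorem 2.* Assume (2). Algorithm 1 is stable if and only if $\rho_2\cos\gamma\ge m_{\rm wet}g$.

*Proof:* If the inequality fails, Lemma 3 and Theorem 1 give a compact set on which the convergence is not uniform. Horizontal translation accommodates any prescribed target.

Suppose that the inequality holds but the algorithm is unstable. Then there are $\eta>0$, states $x_j\to x$ of positive altitude with $x$ also of positive altitude, and tolerances $\varepsilon_j\to0$ with the following property. Some landing $B_j$ from $x_j$ has error at most $D(x_j)+\varepsilon_j$ and fuel

$$F^{(j)}\le F_0(x_j)-\eta\le F_{\max}-\eta.$$

Along a subsequence, these landings converge to a landing from $x$. Their sites $q_j$ converge to its site $q$, and $F^{(j)}$ converges to its fuel $F$.

The set of horizontal vectors $q'$ with $x_j-q'\in\mathcal V$ is compact and contains every feasible site. Let $q_j^*$ be its nearest point to the target. Take the convex combination of $B_j-q_j$, with weight $1-\vartheta$, and a path from $x_j-q_j^*$, with weight $\vartheta$. Apply Lemma 6 with $t_0=\delta=0$. For a small $\vartheta$ independent of $j$, the site $(1-\vartheta)q_j+\vartheta q_j^*$ is feasible. Since $q_j^*$ is no farther from the target than $q_j$,

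$$D(x_j)^2\le\big(D(x_j)+\varepsilon_j\big)^2-\vartheta(1-\vartheta)\|q_j-q_j^*\|^2.$$

Thus $q_j^*\to q$.

Now apply Lemma 8 to $x_j-q_j^*\to x-q$. Infinitely many $x_j$ can land at $q_j^*$ with fuel at most $F+\eta/2$. These landings have minimum error, so $F_0(x_j)\le F+\eta/2$. This contradicts $F_0(x_j)\ge F^{(j)}+\eta$. □

The same threshold governs the weighted formulation discussed in Remark 2 of [1].

*Corollary 1.* Assume (2), and minimize fuel plus $N$ times the landing error. As $N\to\infty$, the fuel of the minimizers converges to $F_0$, uniformly on the compact sets of Definition 1, if and only if (1) holds.

*Proof:* A minimizer has error at most $D+F_{\max}/N$, so its fuel lies between $F_{F_{\max}/N}$ and $F_0$. This proves sufficiency. Its fuel is also at most $F_\varepsilon+N\varepsilon$ for every $\varepsilon>0$. For each fixed $N$, the upper limit of its fuel along the sequence of Theorem 1 is therefore at most $\alpha\rho_2t_{\rm lo}$. □

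*Remark 1.* Theorem 1 does not contradict the optimality theorem of [1], which concerns exact solutions. It is a worst-case statement near special initial states, and it does not say that such states are likely. Theorem 2 gives no rate in the stable regime. We make no claim about landers outside (2), pointing constraints, or a fixed time discretization.

## V. Mars Landing Example

We use the lander of [1]:

$$g=3.7114\ {\rm m/s^2},\quad m_{\rm wet}=1905\ {\rm kg},\quad m_{\rm dry}=1505\ {\rm kg},$$

$$\alpha=4.53\times10^{-4}\ {\rm s/m},\quad \rho_1=4972\ {\rm N},\quad \rho_2=13260\ {\rm N}.$$

The threshold is $\arccos(m_{\rm wet}g/\rho_2)\approx57.8^\circ$. The 4° glide slope used in [1] is therefore stable.

Take instead $\gamma=60^\circ$ and $z_0=30$ m. The critical state is about 17.3 m from the axis, moves horizontally at about 10.1 m/s, and sinks at about 0.043 m/s. We verify that $t_{\rm lo}=11.1$ s and $t_{\rm hi}=18$ s are admissible. All quantities below are in SI units.

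**C1 and C2.** We have $H>66$, whereas $18\rho_2/\rho_1<49$. For $t\le18$,

$$a<7.38,\qquad \beta-c>0.0029,\qquad 1-\beta c>0.733.$$

Since $\|r_c\|<35$ and $a_0-g>3.24$, C1 holds. Every motion from $x_c$ satisfies $z<630$, $\|\dot r\|<211$, and $\|r\|<2100$. The left sides in C2 are below 0.002 and 0.4, and the right sides are above 0.006 and 2.1, respectively.

**C3.** If $e_1\cdot u\ge ac$, convexity of $a$ gives $\ddot z\ge-0.2311+0.01097t$. Hence, for $t\le18$,

$$z\ge30-0.043t-0.11555t^2+0.001828t^3>2.$$

**C4.** Here $Y_0\approx5.895$, $\tau_0\approx1.714$, and $t_2<6.13$. On $[0,t_2]$ we have $0<b-Y<0.134$ and $R>14.6$. On $[0,t_1]$ we have $|\dot R|<0.39$ and $|\dot f|<0.015$, so $P<0.07$. Also $\kappa>0.019$. Thus Lemma 2 applies.

At $t_2$, the altitude is between 25 and 29.8 and the sink rate is below 1.5. The vertical descent with accelerations $-(a_0+g)$ and $a_0-g$ is then feasible. It takes no longer than the corresponding descent from rest at altitude 30, namely

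$$\sqrt{60\Big(\frac1{a_0+g}+\frac1{a_0-g}\Big)}<4.91.$$

The total time is below 11.1.

Since $\alpha\rho_2=6.00678$ kg/s, Theorem 1 gives

$$F_0(x_j)>108\ {\rm kg},\qquad F_0(x_c)<67\ {\rm kg},\qquad F_\varepsilon(x_j)<67\ {\rm kg}.$$

The last inequality holds for every $\varepsilon>0$ once $j$ is large enough. The exact algorithm can thus spend more than 41 kg of fuel to gain a distance smaller than any prescribed length.

## VI. Conclusions

For landers satisfying (2), the fuel guarantee of prioritized minimum-landing-error guidance is uniformly stable under a landing-error tolerance exactly when full thrust normal to the glide-slope cone supports the initial weight. For every steeper glide slope, the optimal fuel is discontinuous in the initial state. No fixed tolerance or finite cost weight then approximates it to arbitrary accuracy on all compact sets of feasible states. In that regime, the tolerance must be treated as part of the guidance specification, because it can change the fuel by a fixed amount however small it is.

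## Appendix: Proofs of Technical Lemmas

*Proof of Lemma 1:* Fix $\Gamma$, $t_f$, and both endpoint states. By compactness, one of the corresponding landings maximizes $\int z\,dt$.

Suppose its control satisfies $\|u\|\le\Gamma/m-\delta$ on a set of positive measure, for some $\delta>0$. Split that set into three subsets of positive measure, ordered in time. Choose $\ddot\phi$ to be a positive, a negative, and a positive constant on these subsets, and zero elsewhere. The constants can be chosen so that $\int\ddot\phi\,dt=\int t\ddot\phi\,dt=0$, because the barycenter of the middle subset lies between the other two.

With $\phi(0)=\dot\phi(0)=0$, we then have $\phi(t_f)=\dot\phi(t_f)=0$. The function $\phi$ is convex, then concave, then convex, so it is nonnegative. Adding a small positive multiple of $\phi e_1$ preserves all constraints and increases $\int z\,dt$. This is a contradiction. □

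*Proof of Lemma 6:* Let $\Gamma_B$ and $m_B$ belong to the given landing. Put $\sigma_B=\Gamma_B/m_B\le a$, $m_0(t)=m_{\rm wet}-\alpha\rho_2t$, and $\lambda=\vartheta m_{\rm wet}/m_{\rm dry}$. The throttle $\Gamma_\lambda=\Gamma_B+\lambda(\rho_2-\Gamma_B)$ has mass history $m_\lambda=m_B-\lambda(m_B-m_0)$, and

$$\Gamma_\lambda-\sigma_Bm_\lambda=\lambda(\rho_2-\sigma_Bm_0)\ge\lambda m_{\rm dry}(a-\sigma_B).$$

Therefore $\Gamma_\lambda/m_\lambda\ge(1-\vartheta)\sigma_B+\vartheta a$.

Use $\Gamma=\rho_2$ until $t_0+\delta$, and then use $\Gamma_\lambda$ until $t_f$. The resulting mass is at most $m_\lambda$, so this throttle can produce the control of $r$.

On $[t_f,t_f+\vartheta^{1/4}]$, use $\Gamma=\rho_2$ and multiply $r$ by a rescaled smooth cutoff that falls from one to zero. The curve stays in $K$, and its acceleration is $O(C_0\vartheta^{1/2})$. This is attainable for small $\vartheta$ because $a_0>g$. The extra fuel is at most $\alpha\rho_2(\delta+\lambda H_1+\vartheta^{1/4})$. □

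*Proof of Lemma 7:* Shift time so that $t_0=0$. If the position is interior, or if $h=0$ and $\dot h>0$, apply the control of $E$ from $y_j$. It remains to treat $h=\dot h=0$, where (3) implies $W(0)\ge0$. We work on a short interval on which all motions avoid the axis and $a$ is smooth.

*Step 1: estimates on every path from $y$.* Define

$$U(t)=\int_0^t\|u-an\|\,dt',\qquad I(t)=\int_0^t(t-t')(a-n\cdot u)\,dt'.$$

The inequality $h\ge0$, together with (3) and the Cauchy–Schwarz inequality, gives

$$0\le I(t)\le s\int_0^t(t-t')W\,dt',\qquad U(t)^2\le C\,I(2t). \tag{7}$$

If $W(0)=0$, then (3) also gives $W=Z(0)t+O(t^2+U)$. Consequently,

$$U(t)^2\le Ct^2\big(|Z(0)|t+t^2+U(2t)\big).$$

Since $U=O(t)$, this implies $U=O(t^{3/2})$. Thus $W=Z(0)t+o(t)$, and (7) forces $Z(0)\ge0$.

If also $Z(0)=0$, the function $\psi=U/t^2$ satisfies $\psi(t)^2\le C(1+\psi(2t))$, with a larger $C$. Induction over dyadic intervals shows that $\psi$ is bounded. Hence $U=O(t^2)$. The derivative $\dot Z$ is smooth in the state and affine in $u$, so $Z=\Lambda t+O(t^2)$.

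Set $k=2$ if $W(0)>0$, set $k=3$ if $W(0)=0<Z(0)$, and set $k=4$ if $y$ is critical. We have shown that

$$I=O(t^k),\qquad U=O(t^{k-2}). \tag{8}$$

When $k\ge3$, we also have $Z>0$ for small $t>0$.

*Step 2: reaching a favorable state.* We show that paths from $y_j$ can reach, at times $\tau_j\to0$, states satisfying

$$\dot h\ge0,\qquad W\ge0,\qquad\text{and }Z\ge0\text{ if }k\ge3. \tag{9}$$

Pass to a subsequence along which the given paths $A_j$ converge to a path $A$.

There are arbitrarily small $\tau>0$ at which $A$ has $\dot h\ge0$ and $W>0$. Otherwise (3) gives $\ddot h\le0$ wherever $\dot h\ge0$ on an initial interval, and so $h\equiv0$ there. This forces $W\equiv0$ and $u=an$, and then $Z\equiv0$, contrary to Step 1.

Fix such a $\tau$. At that time $A_j$ has $\dot h\ge-o(1)$. For some $\kappa>0$ independent of $j$, it also has $W\ge2\kappa$, and $Z\ge2\kappa$ if $k\ge3$.

Continue along $A_j$ while $\dot h<0$ and $\dot h^2\ge\kappa h$. During this phase $\sqrt h$ decreases at a rate of at least $\sqrt\kappa/2$. The phase therefore lasts at most $2|\dot h(\tau)|/\kappa=o(1)$. If $\dot h$ is still negative when it ends, then $\dot h^2\le\kappa h$, and we switch to $u=an$. Now $\ddot h=W\ge\kappa$, so $\dot h$ reaches zero in time $o(1)$ while $h$ falls by at most half. Both $W$ and $Z$ change by $o(1)$, so (9) holds. A diagonal choice of $\tau$ gives $\tau_j\to0$.

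*Step 3: imitating the path.* The motion from $y$ with $u=an$ satisfies $\ddot h=W$ and $\dot W=Z$. Hence it has $h\ge c_1t^k$ on some interval $[0,\delta]$, with $c_1>0$. For $k=4$ this uses $\Lambda>0$.

Mix this motion with $E$, giving it weight $\vartheta>0$. Since $h$ is a concave function of position, the resulting path $E_\vartheta$ satisfies $h\ge\vartheta c_1t^k$. It also satisfies (8).

Let $\omega(t)$ be the components of $u/a$ along $E_\vartheta$ in the frame $(e_1,e_\ell,e_\theta)$. From the state reached in Step 2, apply the control with components $a(\tau_j+t)\omega(t)$ in the new motion's own frame. Mark its quantities at elapsed time $t$ by the subscript $j$. Continuous dependence for the equations in $(z,\ell,\theta)$ gives convergence to $E_\vartheta$. Uniformly on $[0,\delta]$,

$$\dot Z_j-\dot Z=o(1),\qquad \dot W_j-\dot W=Z_j-Z+o(1)|u_\theta|.$$

Together with (8) and (9), these relations give $W_j-W\ge-o(1)t^{k-2}$ in each of the three cases.

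The term $a-n\cdot u$ in (3) changes only by a factor $1+o(1)$. Integrating twice, and using $h_j(0)\ge0$ and $\dot h_j(0)\ge0$, we obtain

$$h_j\ge h-o(1)(t^k+I)\ge(\vartheta c_1-o(1))\,t^k.$$

The constructed motions are therefore paths for large $j$, and they converge to $E_\vartheta$. A final diagonal choice with $\vartheta\to0$ proves the lemma. □
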